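# Sharp bounds on the diameter of energy elements for elliptic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator compression scheme of Hou, Huang, Lam and Zhang starts from an **energy decomposition**, which writes a matrix as a sum of positive semidefinite **energy elements**. We determine how large the elements must be when the matrix is only known to be elliptic and to have a bounded stencil. Let $L$ be the Laplacian of a grid of fixed dimension $d\ge2$, and let $L\preceq A\preceq\kappa L$. We construct nearest-neighbor matrices for which every energy decomposition has an element of diameter $\exp(\Omega(\sqrt\kappa))$. Conversely, for a fixed stencil range, diameter $\exp(O(\sqrt\kappa))$ always suffices, whatever the size of the grid. The obstruction survives approximation: for $R\ge\kappa\ge2$, the best preconditioner assembled from elements of diameter $R$ has worst-case relative condition number $\Theta(1+\kappa/\log^2R)$. For systems and for higher order operators no mesh-independent bound exists. For every fixed $\kappa>1$ we give examples that need an element spanning a fixed fraction of the grid.

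## 1. Introduction

Many robust solvers for a symmetric positive definite (SPD) system use more than the entries of the matrix. They also use a representation $A=\sum_kE_k$ by symmetric positive semidefinite (SPSD) matrices with small supports. Element-based algebraic multigrid [6] and GenEO coarse spaces [22] are two examples. Hou, Huang, Lam and Zhang [14] call such a representation an **energy decomposition** and build an adaptive solver on it. Their **error factor** and **condition factor**, which control accuracy and conditioning, are both computed from the elements.

In [14] the decomposition is an assumption. It is supplied by the edges of a graph or by the cells of a finite element mesh. We ask how far this assumption can be removed. If a matrix has a bounded stencil and is spectrally equivalent to a standard elliptic operator, must it be a sum of small elements?

### 1.1 Overview of our results

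Write $R(A)$ for the least $R$ such that $A$ is a sum of SPSD elements of diameter at most $R$. Write $t_R(A)$ for the least relative condition number between $A$ and any such sum. We fix the dimension $d\ge2$ of the grid and the stencil range.

For scalar matrices with $L\preceq A\preceq\kappa L$, we prove
$$\sup R(A)=\exp\big(\Theta(\sqrt\kappa)\big)\quad(\kappa\to\infty),\qquad \sup t_R(A)=\Theta\Big(1+\frac{\kappa}{\log^2R}\Big)\quad(R\ge\kappa\ge2).$$
The suprema run over all such matrices on grids of all sizes. In the plane, the lower bounds come from a five-point matrix with a single pair of positive off-diagonal entries (Theorem 3.3). The upper bounds come from an explicit formula for the elements, valid on every graph with volume doubling and an $\ell^1$ Poincaré inequality (Theorem 4.6).

Now consider operators of order $2p$ with $m$ unknowns per vertex, where $(p,m)\ne(1,1)$. For each $\kappa>1$ we construct a matrix of range at most $2p$ on a grid of side $2n$, within a factor $\kappa$ of the standard operator, with
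$$R(A)\ge n\,e^{-C\kappa/(\kappa-1)}.$$
For second order systems the same matrix has $t_R(A)\ge\kappa-C\kappa^2/\log(n/R)$ for $R<n$ (Theorem 5.3). Thus, as $n\to\infty$, no sum of elements of bounded diameter improves on the condition number $\kappa$ that the Laplacian already gives.

The lower bounds concern the diameter of the elements. They do not say that these linear systems are hard to solve by other means.

### 1.2 Previous Works

An SPSD matrix with a chordal sparsity pattern is a sum of SPSD matrices supported on cliques, and this fails in general for other patterns [2, 11]. This settles $d=1$. For $d\ge2$ a chordal extension of the grid has cliques of unbounded size, so no mesh-independent bound follows. Factor width [5] counts the vertices of an element and does not restrict their positions.

In domain decomposition, Al Daas and Grigori [3] formalized local SPSD splittings. Gouarin and Spillane [10] replace $A$ by a locally assembled matrix $A_+\succeq A$ and correct for the difference. Krzysik, Southworth and Wimmer [15] show that, on a given cover, an exact local SPSD splitting exists if and only if a local Gram representation does. Our question is how coarse the cover has to be.

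For constant coefficients this is a question about sums of squares. Strictly positive trigonometric polynomials are sums of Hermitian squares [8] (see [20] for a discussion of their range), but elliptic symbols vanish at the origin. Terpstra [23] showed that nonnegative biquadratic forms are sums of squares when one factor has dimension two, and need not be otherwise. So a failure for some systems with $d\ge3$ is to be expected. Our examples work already in the plane, with $\kappa$ arbitrarily close to one. We know of no earlier mesh-independent bound on $R(A)$ for the full scalar class, and of no earlier lower bound of order $\exp(c\sqrt\kappa)$.

Several ideas in the proofs come from elsewhere. The scalar example is suggested by the singular solutions with exponent $\kappa^{-1/2}$ of Meyers [17] and Piccinini and Spagnolo [19]. We use the spiral of Nash [18], Lipschitz truncation [1], the separation of oscillation from concentration [9], and the IMS localization formula [21]. The exponent $\sqrt\kappa$ appears when the last of these is applied to the *size of the gradient* instead of to position. The examples for systems use a Jacobian with a logarithmic weight. The boundedness of such forms is known from [7], and their positivity is studied in [4].

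### 1.3 Outline

Section 2 fixes notation. Section 3 contains the scalar example, and Section 4 the matching decomposition. Section 5 treats systems and higher order operators, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Preliminaries

Let $Q_n=\{1-n,\dots,n\}^d$ with nearest-neighbor edges. Distances and diameters refer to the graph metric, and $|x|$ is the Euclidean norm. Matrices are real and symmetric, and act on functions $u:Q_n\to\mathbb R^m$. We write $A(u,v)=u^TAv$ and $A[u]=A(u,u)$. For complex $u$ we put $A[u]=A[\operatorname{Re}u]+A[\operatorname{Im}u]$. A matrix has **range** $\rho$ if it couples only vertices at distance at most $\rho$.

With $\partial_i$ the forward difference and $p,m\ge1$, the standard operator of order $2p$ is
$$L_{p,m}[u]=\sum_{i_1,\dots,i_p=1}^d\ \sum_x|\partial_{i_1}\cdots\partial_{i_p}u(x)|^2 ,$$
where $x$ runs over the points at which the difference is defined. Thus $L=L_{1,1}$ is the graph Laplacian. We say that $A$ has **contrast** $\kappa$ if $L_{p,m}\preceq A\preceq\kappa L_{p,m}$.

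### 2.1 Energy Decomposition

The support of a matrix is the set of vertices at which it has a nonzero row.

**Definition 2.1 (Local energy decomposition).** Let $R\ge1$ be an integer. A matrix is **$R$-local** if it is a sum of SPSD matrices $E_k$ whose supports have diameter at most $R$. We set
$$R(A)=\min\{R: A\text{ is }R\text{-local}\},\qquad t_R(A)=\inf\{t\ge1: A\preceq\widetilde A\preceq tA\text{ for some }R\text{-local }\widetilde A\}.$$

In particular $t_R(A)=1$ when $R\ge R(A)$. If $\sum_kE_k\preceq\Lambda L_{p,m}$, then every $E_k$ annihilates the polynomials of degree less than $p$. We use this fact throughout.

For $d=2$, tile $\mathbb Z^2$ by **blocks** of $R\times R$ vertices. For a block $Y$, let $Y^+$ consist of the points of $Q_n$ within $\ell^\infty$ distance $R$ of $Y$. An element of diameter at most $R$ whose support meets $Y$ is supported in $Y^+$.

**Lemma 2.2.** Let $d=2$ and $\sum_kE_k\preceq\Lambda L_{1,m}$ with $E_k\succeq0$. Suppose that $u$ changes by at most $g$ along each edge of $Y^+$. Then, with an absolute constant $C$,
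$$\sum_{\operatorname{supp}E_k\subset Y^+}E_k[u]\le C\Lambda R^2g^2 .$$

The next lemma lets us build all examples in the plane.

**Lemma 2.3.** Let $A$ be a matrix on the planar grid $Q_n$ with contrast $\kappa$ and range $\rho\ge p$. For every $d>2$ there is a matrix $A'$ on the $d$-dimensional grid $Q_n$, with the same contrast and range, such that $R(A')\ge R(A)$ and $t_R(A')\ge t_R(A)$ for all $R$.

**Remark 2.4.** Our matrices are singular, like graph Laplacians, but this is not essential.

- Adding a nonnegative diagonal matrix does not increase $R(A)$ or $t_R(A)$.
- The cone of $R$-local matrices is closed, as one sees by merging elements with equal supports. Hence $R(A+\mu I)=R(A)$ for small $\mu>0$, and $t_R(A+\mu I)\to t_R(A)$ as $\mu\downarrow0$. So the lower bounds also apply to SPD perturbations of our examples.

## 3. Lower Bound for Scalar Problems

We build a resistor network, and then cancel its effective conductance between two adjacent vertices by one negative resistor. The electrical potential $h$ then has zero total energy. A sum of small SPSD elements cannot reproduce this cancellation, since it must pay for $h$ on each of about $\log n$ separate length scales.

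In this section $n\ge2$ and $N=\log n$, and the constants $c,C>0$ are absolute. The construction takes place in the plane.

### 3.1 Choice of the potential and the current

Put $a=(1,1)$ and $b=(0,1)$. Let $W=\{(i,j):1\le j\le i\le n\}$, and let $W'$ be its image under the reflection $(i,j)\mapsto(1-i,j)$. For $2\le j\le n$, **rung** $j$ is the horizontal path from $(j,j)$ to $(1-j,j)$. The sets $W$, $W'$ and the rungs cover the upper half of $Q_n$.

Define the potential by
$$h(i,j)=-h(1-i,j)=1-\frac{1}{2N}\log\frac{i+j}2\qquad\text{for }(i,j)\in W,$$
$$h(i,j)=\eta_j\,\frac{2i-1}{2j-1}\quad\text{on rung }j,\qquad\text{where }\eta_j=1-\frac{\log j}{2N}\in[\tfrac12,1].$$
The two formulas agree at the ends of the rungs. Extend $h$ to the lower half by $h(i,1-j)=h(i,j)$.

Next let $F_i=\log(n/i)$ and $D_i=F_{i-1}/(i-1)-F_i/i$. Define positive currents $I_e$ on oriented edges as follows.

| Oriented edge $e$ | Current $I_e$ |
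|---|---|
| $(i,j)\to(i+1,j)$, for $1\le j\le i<n$ | $F_i/i$ |
| $(i,j)\to(i,j+1)$, for $1\le j<i\le n$ | $jD_i$ |
| each edge of rung $j$, oriented leftwards | $F_{j-1}-F_j$ |

The edges of $W'$ carry the reflected currents with reversed orientation. For $e=(x\to y)$ write $\nabla_eu=u(x)-u(y)$. All these edges have $\nabla_eh>0$.

**Construction 3.1 (The scalar example).** Let $w_e=I_e/\nabla_eh$ on the edges above, and $w_e=0$ on all other edges. Set
$$H[u]=\sum_ew_e(\nabla_eu)^2-\frac N2\big(u(a)-u(b)\big)^2,\qquad A=L+\tau H,\qquad\tau=\frac{\kappa-1}{24N^2}.$$

**Lemma 3.2.** The following hold.

1. $0\preceq H\preceq24N^2L$ and $H[h]=0$.
2. $w_e\ge3/4$ on every rung.
3. $h$ changes by at most $C/(1+|x|)$ along each edge at $x$. In particular $L[h]\le CN$.

Thus $A$ is a five-point matrix of contrast $\kappa$. Its only off-diagonal entries that can be positive are $A_{ab}=A_{ba}$.

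### 3.2 Energy of the potential

**Theorem 3.3 (Lower bound).** For all $d\ge2$, $n\ge2$ and $\kappa>1$ there is a matrix $A$ of range $1$ on $Q_n$, with $L\preceq A\preceq\kappa L$, such that
$$t_R(A)\ge c\,\frac{\kappa-1}{\log^2n}\qquad\text{whenever }1\le R\le\frac{\sqrt n}{64\kappa}.$$

*Proof.* By Lemma 2.3 we may take $d=2$ and use Construction 3.1. Let $\widetilde A=\sum_kE_k$ be $R$-local with $A\preceq\widetilde A\preceq tA$. Then $\widetilde A\preceq t\kappa L$, and Lemma 3.2 gives
$$\sum_kE_k[h]\le tA[h]=tL[h]\le CtN.\tag{3.1}$$

Let $r$ be a power of two with $8\kappa R\le r\le n/4$. The squares
$$S_r=\{x:|x-(0,3r)|_\infty<r\}$$
are pairwise disjoint, and their horizontal edges belong to rungs. Choose a $(4/r)$-Lipschitz function $\chi$ with values in $[0,1]$. We take it equal to $1$ for $|x-(0,3r)|_\infty\le r/4$ and to $0$ for $|x-(0,3r)|_\infty\ge r/2$. Let $K_r$ index the elements whose supports meet $\{\chi\neq0\}$. These elements are supported in $S_r$, so the sets $K_r$ are disjoint.

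We test with the complex function
$$f=\ell\,\chi\,e^{\mathrm ih/\ell},\qquad\ell=(R/r)^{1/2}\in[1/r,1].$$
The horizontal increments of $h$ in $S_r$ lie in $[1/(8r),1/r]$. Hence $|\nabla_ef|\ge c/r$ on at least $r^2/4$ rung edges. Since $f(a)=f(b)=0$, we get $H[f]\ge c$. Therefore
$$\sum_{k\in K_r}E_k[f]=\widetilde A[f]\ge A[f]\ge c\tau.\tag{3.2}$$

On a single block, $f$ is close to an affine function of $h$. Let $Y$ be a block that meets $\{\chi\ne0\}$. Then $Y^+\subset S_r$, because $R<r/8$. Fix $x_0\in Y$ and put $\beta=\mathrm i\chi(x_0)e^{\mathrm ih(x_0)/\ell}$, so that $|\beta|\le1$. For an edge $xy$ of $Y^+$,
$$f(x)-f(y)=\ell\big(\chi(x)-\chi(y)\big)e^{\mathrm ih(x)/\ell}+\mathrm i\chi(y)\int_{h(y)}^{h(x)}e^{\mathrm is/\ell}\,ds .$$
Both $\chi$ and $h$ vary by at most $CR/r=C\ell^2$ on $Y^+$. So the increments of $f-\beta h$ on $Y^+$ are at most
$$\frac{4\ell}r+\frac Cr\big(\ell^2+\ell\big)\le\frac{C\ell}r.$$
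By Lemma 2.2, the elements supported in $Y^+$ give $f-\beta h$ a total energy of at most $Ct\kappa R^2\ell^2/r^2$.

Assign each element of $K_r$ to one such block that its support meets. There are at most $Cr^2/R^2$ of these blocks. Using $E_k[f]\le2E_k[h]+2E_k[f-\beta h]$ in (3.2), we obtain
$$c\tau\le2\sum_{k\in K_r}E_k[h]+Ct\,\frac{\kappa R}r\le2\sum_{k\in K_r}E_k[h]+Ct .$$
Since $8\kappa R\le\sqrt n/8$, there are at least $N/2$ admissible values of $r$. Averaging over them and using (3.1) gives $\tau\le Ct$. ∎

## 4. Construction of the Energy Decomposition

We now show that the example has the largest possible order. Let $G$ be a finite connected unweighted graph with vertex set $V$ and Laplacian $L$. The notions of range and $R$-locality carry over unchanged. Let $\mathcal N_r(x)$ be the closed ball of radius $r$, and put $|\nabla u|(x)=\big(\sum_{y\sim x}|u(x)-u(y)|^2\big)^{1/2}$.

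**Definition 4.1 (Admissible graph).** The graph $G$ is **admissible** with constant $C_0\ge2$ if, for all $x\in V$, all real $r>0$ and all $u$,
$$\#\mathcal N_{2r}(x)\le C_0\,\#\mathcal N_r(x),\qquad\sum_{\mathcal N_r(x)}|u-\bar u|\le C_0\,r\sum_{\mathcal N_{C_0r}(x)}|\nabla u| .$$
Here $\bar u$ is the mean of $u$ over $\mathcal N_r(x)$.

The grids $Q_n$ are admissible with $C_0$ depending only on $d$. Taking $r=1/2$ shows that admissible graphs have degree at most $C_0$. In this section constants depend only on $C_0$ and on the range $\rho\ge1$.

### 4.1 Choice of the elements

Let $A$ have range $\rho$ and satisfy $L\preceq A\preceq\kappa L$. Put $H=(A-L)/\kappa$, so that $0\preceq H\preceq L$. Then $H$ annihilates constants, and
$$H[u]=\sum_{\{x,y\}}w_{xy}\big(u(x)-u(y)\big)^2,\qquad w_{xy}=-H_{xy},\qquad|w_{xy}|\le\sqrt{H_{xx}H_{yy}}\le C_0 .$$
The weights may have either sign.

**Construction 4.2 (Localized energies).** Fix an integer $r\ge r_0:=\max\{\rho,2^{12}\}$. Let $\mathcal Z$ be a maximal set of vertices with pairwise distances greater than $r$. For $z\in\mathcal Z$ put
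$$\xi_z=\min\big\{1,(2-\operatorname{dist}(\cdot,z)/r)_+\big\},\qquad\chi_z=\xi_z\Big/\Big(\sum_{z'\in\mathcal Z}\xi_{z'}^2\Big)^{1/2},$$
$$H_z[u]=\sum_{\{x,y\}}w_{xy}\frac{\chi_z(x)^2+\chi_z(y)^2}2\big(u(x)-u(y)\big)^2,\qquad L_z[u]=\sum_{\mathcal N_{15C_0r}(z)}|\nabla u|^2 .$$

By doubling, the balls $\mathcal N_{15C_0r}(z)$ have bounded overlap. Hence $\chi_z$ is $(C/r)$-Lipschitz, and $\sum_zL_z$ is a Laplacian on the edges of $G$ with weights in $[0,C_1]$, for a constant $C_1$. Also $\sum_zH_z=H$. The supports of $H_z$ and $L_z$ lie in a common set of diameter at most $32C_0r$.

The form $H_z$ can be indefinite. Our task is to find how much of $L_z$ must be added to make it SPSD.

### 4.2 Positivity of the elements

Fix $z$ and put $X=\mathcal N_{3r}(z)$, which contains the support of $H_z$. For functions on $X$, let $\|f\|$ be the $\ell^2$ norm and set
$$\mathcal D(f,f')=\sum_{\{x,y\}\subset X,\ \operatorname{dist}(x,y)\le\rho}|f(x)-f(y)|\,|f'(x)-f'(y)| .$$
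Then $|H_z(f,f')|\le C\mathcal D(f,f')$. The first lemma says that $H_z$ is almost nonnegative on functions with small amplitude, and also on functions with bounded gradient.

**Lemma 4.3.**

1. For every complex $f$ on $X$, $\ H_z[f]\ge-Cr^{-1}\|f\|\,\mathcal D(f,f)^{1/2}-Cr^{-2}\|f\|^2$.
2. For every real $\Lambda$-Lipschitz $v$ on $X$, $\ H_z[v]\ge-C\Lambda^2r^{-2/3}\,\#X$.

The second lemma splits a function into layers according to the size of its gradient. The steep layers have small amplitude, and distant layers interact weakly. Put $\nu=\log_2C_0$.

**Lemma 4.4.** Let $u$ be real and nonconstant on $X$. After multiplying $u$ by a positive scalar, we have $\#X\le CL_z[u]$, and $u=\sum_{j\ge0}f_j$ on $X$ with finitely many nonzero terms, where:

1. $f_j$ is $6\cdot2^j$-Lipschitz.
2. $\|f_j\|\le Cr\,4^{-j/\nu}(\#X)^{1/2}$ for $j\ge1$.
3. $\mathcal D(f_i,f_j)\le C2^{i-j}a_j$ for $i\le j$, with numbers $a_j\ge0$ satisfying $\sum_ja_j\le3\,\#X$.

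**Proposition 4.5.** There is a constant $C_2$ such that $H_z+C_2(\log r)^{-2}L_z\succeq0$.

*Proof.* If $u$ is constant on $X$, then $H_z[u]=0$. Otherwise normalize and decompose $u$ as in Lemma 4.4. Let $M=\lfloor\frac1{12}\log_2r\rfloor\ge1$. Put $\theta_j=0$ for $j\le M$ and $\theta_j=\pi/2$ for $j\ge2M$, and interpolate linearly in between. Define
$$v=\sum_j\cos\theta_j\,f_j,\qquad v'=\sum_j\sin\theta_j\,f_j .$$
Expanding the three quadratic forms gives
$$H_z[u]-H_z[v]-H_z[v']=\sum_{i,j}\big(1-\cos(\theta_i-\theta_j)\big)H_z(f_i,f_j).$$
Since $|\theta_i-\theta_j|\le\pi|i-j|/(2M)$, the right side is bounded in absolute value by
$$\frac C{M^2}\sum_{i<j}(j-i)^22^{i-j}a_j\le\frac C{M^2}\,\#X .$$

The function $v$ contains only layers with $j<2M$, so it is $6\cdot4^M$-Lipschitz. As $16^M\le r^{1/3}$, Lemma 4.3(2) gives $H_z[v]\ge-Cr^{-1/3}\,\#X$.

The function $v'$ contains only layers with $j>M$. By Lemma 4.4, $\|v'\|\le Cr4^{-M/\nu}(\#X)^{1/2}$ and $\mathcal D(v',v')\le C\,\#X$. Lemma 4.3(1) gives $H_z[v']\ge-C4^{-M/\nu}\,\#X$.

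Altogether,
$$H_z[u]\ge-C\big(M^{-2}+r^{-1/3}+4^{-M/\nu}\big)\#X\ge-C_2(\log r)^{-2}L_z[u].\qquad∎$$

**Theorem 4.6 (Upper bound).** Let $G$ be admissible, and let $A$ have range $\rho$ and satisfy $L\preceq A\preceq\kappa L$. Then, with $C=C(C_0,\rho)$:

1. $A$ is a sum of SPSD elements of diameter at most $\exp(C\sqrt\kappa)$, with at most $C\,\#V$ nonzero entries in total. Every edge of $G$ occurs as an element with weight at least $1/2$.
2. $t_R(A)\le1+C\kappa/\log^2R$ for every $R\ge2$.

*Proof.* Put $\gamma=C_2\kappa/\log^2r$ and $E_z=\kappa H_z+\gamma L_z$. These matrices are SPSD by Proposition 4.5, and
$$A=\sum_zE_z+\Big(L-\gamma\sum_zL_z\Big).\tag{4.1}$$
For part 1, take the least $r\ge r_0$ with $C_1\gamma\le1/2$. Then $32C_0r\le\exp(C\sqrt\kappa)$. The bracket in (4.1) is a graph Laplacian with weights in $[1/2,1]$, which we split into edges. The count of entries follows from bounded overlap and bounded degree.

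For part 2, take $r=\lfloor R/(32C_0)\rfloor$. If $r\ge r_0$, the matrix $\widetilde A=L+\sum_zE_z=A+\gamma\sum_zL_z$ is $R$-local and satisfies $A\preceq\widetilde A\preceq(1+C_1\gamma)A$. If $r<r_0$, then $R$ is bounded by a constant, and $\widetilde A=\kappa L$ suffices. ∎

**Corollary 4.7 (Sharp orders).** Fix $d\ge2$ and $\rho\ge1$. Take suprema over all $n$ and all $A$ on $Q_n$ of range $\rho$ with $L\preceq A\preceq\kappa L$. Then $\sup R(A)=\exp(\Theta(\sqrt\kappa))$ as $\kappa\to\infty$. Moreover $\sup t_R(A)=\Theta(1+\kappa/\log^2R)$ for $R\ge\kappa\ge2$.

*Proof.* The upper bounds are Theorem 4.6. Let $c$ be the constant of Theorem 3.3, and for large $\kappa$ take $n=\lfloor\exp(\frac12\sqrt{c(\kappa-1)})\rfloor$. Then $t_R(A)\ge4$ for all $R\le\sqrt n/(64\kappa)$. Hence $R(A)>\sqrt n/(64\kappa)=\exp(\Omega(\sqrt\kappa))$.

For the second claim take $n=\lceil(64\kappa R)^2\rceil$. Then $\log n\le C\log R$, and we combine Theorem 3.3 with $t_R(A)\ge1$. ∎

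### 4.3 Error factor and condition factor

We recall the quantities of [14] for a patch $P$. The interior energy $\underline A_P$ is the sum of the elements supported in $P$. The closed energy $\overline A_P$ adds, for every other element, the diagonal matrix of its absolute row sums restricted to $P$. With $\varphi$ the first unit eigenvector of $\underline A_P$ on $P$, the error factor and the condition factor are
$$\varepsilon(P,1)=\lambda_2(\underline A_P)^{-1/2},\qquad\delta(P,1)=\big(\varphi^T\overline A_P^{-1}\varphi\big)^{-1}=\min_u\frac{\overline A_P[u]}{(\varphi^Tu)^2}.$$

**Corollary 4.8.** Let $G=Q_n$, and use the decomposition of Theorem 4.6(1), with elements of diameter at most $R$. Every cube $P\subsetneq Q_n$ with $k\ge8R$ vertices per side satisfies
$$\varepsilon(P,1)\le k,\qquad\varepsilon(P,1)^2\,\delta(P,1)\le C\kappa .$$

*Proof.* The matrix $\underline A_P$ annihilates constants and dominates half the Laplacian of $P$. Hence $\varphi$ is constant and $\lambda_2(\underline A_P)\ge2\sin^2(\pi/2k)\ge2/k^2$.

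The function $u=(\operatorname{dist}(\cdot,\mathbb Z^d\setminus P)-R)_+$ vanishes on the support of every element not contained in $P$. So $\overline A_P[u]=A[u]\le C\kappa k^d$, while $(\varphi^Tu)^2\ge ck^{d+2}$. ∎

On such cubes the two factors therefore scale as the compression scheme of [14] requires, although no assembly information was given.

## 5. Systems and Higher Order Operators

Lemma 4.3(2) rests on winding the values of a scalar function around a circle, which has no analogue for systems. We now show that Theorem 4.6 has none either. In this section $(p,m)\ne(1,1)$, $n\ge2p$ and $n'=n-p$. Constants depend only on $p$.

In the plane, cut each unit square along a diagonal, and let $\hat v$ be the piecewise linear interpolant of a grid function $v$. Define the alternating bilinear form
$$J(v,w)=\int_1^{n'}\Big(\oint_{|x|=r}\hat v\,d\hat w\Big)\frac{dr}r .$$

**Construction 5.1 (The example for $(p,m)\ne(1,1)$).** For $u=(u_1,\dots,u_m)$ on the planar grid, set
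$$A[u]=\frac{\kappa+1}2L_{p,m}[u]+(\kappa-1)\,J\big(\partial_1^{p-1}u_1,\ \partial_2^{p-1}u_m\big).$$

**Lemma 5.2.** The matrix $A$ has range $2p$ and contrast $\kappa$.

**Theorem 5.3.** Let $d\ge2$, $(p,m)\ne(1,1)$, $\kappa>1$ and $n\ge2p$. There is a matrix $A$ on $Q_n$ of range $2p$, with $L_{p,m}\preceq A\preceq\kappa L_{p,m}$, such that:

1. $R(A)\ge n\exp\big(-C\kappa/(\kappa-1)\big)$.
2. If $p=1$, then $\ \kappa-C\kappa^2/\log(n/R)\le t_R(A)\le\kappa\ $ for all $1\le R<n$.

*Proof.* The upper bound in part 2 follows from $\widetilde A=\kappa L_{1,m}$. For the lower bounds, Lemma 2.3 lets us take $d=2$ and use Construction 5.1. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$.

*Part 1.* Let $A=\sum_kE_k$ be $R$-local. We may assume $\sqrt2R<n'$, since otherwise the claim is immediate. Let $\sigma(s)=\min\{1,s_+/R\}$. By repeated summation, define $\psi:\mathbb Z\to\mathbb R$ with $\psi(s)=0$ for $s\le0$ and $\partial^{p-1}\psi=\sigma$. On $\{s\ge R\}$ the function $\psi$ is a polynomial of degree less than $p$. Put
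$$f(x)=\psi(x_1)\,\mathbf e_1,\qquad g(x)=\psi(x_2)\,\mathbf e_m .$$

We have $L_{p,m}(f,g)=0$, since $f$ and $g$ depend on different coordinates. Also $\partial_1^{p-1}g_1=0$, because $m\ge2$ or $p\ge2$. Hence $A(f,g)=\frac{\kappa-1}2J(\sigma(x_1),\sigma(x_2))$. By Stokes' theorem,
$$\oint_{|x|=r}\sigma(x_1)\,d\sigma(x_2)=R^{-2}\operatorname{area}\big([0,R]^2\cap\{|x|\le r\}\big).$$
This is nonnegative, and equals $1$ for $r\ge\sqrt2R$. Therefore
$$A(f,g)\ge\frac{\kappa-1}2\log\frac{n'}{\sqrt2R}.\tag{5.1}$$

On the other hand, $E_kf=0$ if the support of $E_k$ lies in $\{x_1\le0\}$ or in $\{x_1\ge R\}$. The same holds for $g$ with $x_2$ in place of $x_1$. So only elements supported in $[-R,2R]^2$ contribute to $A(f,g)$.

Let $\chi(x)=\chi_0(x/R)$, where $\chi_0$ is a fixed smooth function equal to $1$ on $[-2,2]^2$ and supported in $[-3,3]^2$. The contributing elements do not distinguish $f,g$ from $\chi f,\chi g$. The Cauchy–Schwarz inequality gives
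$$A(f,g)\le A[\chi f]^{1/2}A[\chi g]^{1/2}.$$
For $0\le j\le p$ and $|s|\le3R+2p$ we have $|\partial^j\psi(s)|\le CR^{p-1-j}$. By the discrete Leibniz rule, the $p$-th differences of $\chi f$ and $\chi g$ are $O(1/R)$, and they vanish outside $O(R^2)$ points. Hence $A(f,g)\le C\kappa$. Together with (5.1) and $n'\ge n/2$, this proves part 1.

*Part 2.* Here $p=1$ and $m\ge2$. Let $\widetilde A=\sum_kE_k$ be $R$-local with $A\preceq\widetilde A\preceq tA$. We may assume $t\le\kappa$ and $n\ge4R$, since otherwise the claim is immediate. Put $T=\log(n/R)$ and $\phi_i(x)=x_i/\max\{|x|,R\}$ for $i=1,2$.

Both functions are $O(1/R)$-Lipschitz. For $|x|\ge R$ they equal $\cos\theta$ and $\sin\theta$, where $\theta$ is the polar angle, so $|\nabla\phi_1|^2+|\nabla\phi_2|^2=|x|^{-2}$. For $|x|\ge R+2$, interpolation changes their values and gradients by $O(|x|^{-2})$. Thus $\oint_{|x|=r}\hat\phi_1\,d\hat\phi_2=\pi+O(1/r)$ for $r\ge R+2$. For smaller $r$ this integral is $O(r^2/R^2)$, by Stokes' theorem. It follows that
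$$L[\phi_1]+L[\phi_2]=2\pi T+O(1),\qquad J(\phi_1,\phi_2)=\pi T+O(1).$$
Define $u^\pm=\phi_1\mathbf e_1\pm\phi_2\mathbf e_m$ and $v^\pm=\mp\phi_2\mathbf e_1+\phi_1\mathbf e_m$. Then
$$A[u^+]=A[v^+]=2\pi\kappa T+O(\kappa),\qquad A[u^-]=A[v^-]=2\pi T+O(\kappa).\tag{5.2}$$

An $R$-local matrix barely distinguishes the two signs. Indeed,
$$\widetilde A[u^+]+\widetilde A[v^+]-\widetilde A[u^-]-\widetilde A[v^-]=4\sum_k\omega_k(\phi_1,\phi_2),\tag{5.3}$$
where $\omega_k(\alpha,\beta)=E_k(\alpha\mathbf e_1,\beta\mathbf e_m)-E_k(\beta\mathbf e_1,\alpha\mathbf e_m)$ is an alternating form.

Assign each element to a block that its support meets. Consider a block $Y$ at Euclidean distance $r\ge10R$ from the origin, and let $\theta_0$ be the polar angle of one of its points. An alternating form is unchanged when its two arguments are rotated. So, for the elements assigned to $Y$,
$$\omega_k(\phi_1,\phi_2)=\omega_k\big(\cos(\theta-\theta_0),\ \sin(\theta-\theta_0)\big).$$
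On $Y^+$ the first argument has increments $O(R/r^2)$, and the second has increments $O(1/r)$. By the Cauchy–Schwarz inequality and Lemma 2.2, this block contributes at most $Ct\kappa(R/r)^3$ to (5.3).

There are $O(j)$ blocks with $r\in[jR,(j+1)R)$, so these contributions sum to $O(t\kappa)$. The $O(1)$ remaining blocks contribute $O(t\kappa)$, again by Lemma 2.2. Combining (5.2), (5.3) and $A\preceq\widetilde A\preceq tA$, we obtain
$$4\pi(\kappa-t)T\le Ct\kappa\le C\kappa^2 .\qquad∎$$

## 6. Conclusion and Future Works

### 6.1 Summary

For scalar matrices of bounded range that are spectrally equivalent to the grid Laplacian, the energy decomposition assumed in [14] can be recovered from the entries. In dimension $d\ge2$ the elements then need diameter $\exp(\Theta(\sqrt\kappa))$ in the worst case. For systems and higher order operators in these dimensions, a decomposition into small elements is an additional hypothesis, and no bound $\kappa>1$ on the contrast implies it.

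### 6.2 Future works

For scalar problems with $\kappa,R\ge2$, our bounds on the worst case of $t_R$ have orders $1+\kappa/\log^2(\kappa R)$ and $1+\kappa/\log^2R$. They do not match when $R=\kappa^{o(1)}$. For $p\ge2$ we have determined the order of $R(A)$, but not that of $t_R(A)$. We also do not know the best constant in the exponent of Corollary 4.7, even for five-point matrices.

## Appendix: Proofs of Lemmas

*Proof of Lemma 2.2.* Let $\Pi$ be the nearest-point projection of $Q_n$ onto the rectangle $Y^+$, and fix $x_0\in Y^+$. Put
$$u'=\big(1-\operatorname{dist}(\cdot,Y^+)/R\big)_+\big(u\circ\Pi-u(x_0)\big).$$
The second factor has size at most $6Rg$ and increments at most $g$. So $u'$ has increments at most $7g$, and only $O(R^2)$ of them are nonzero. Elements annihilate constants, so $E_k[u]=E_k[u']$ for those supported in $Y^+$. Their sum is at most $\Lambda L_{1,m}[u']\le C\Lambda R^2g^2$. ∎

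*Proof of Lemma 2.3.* Indicate the dimension by a superscript, and put $A'=L^{(d)}_{p,m}+(A-L^{(2)}_{p,m})\otimes I$, where $I$ acts on the last $d-2$ coordinates. Since $L^{(2)}_{p,m}\otimes I\preceq L^{(d)}_{p,m}$, this matrix has contrast $\kappa$, and its range is $\rho$.

Let $U$ extend a planar function constantly in the other coordinates and multiply it by $(2n)^{-(d-2)/2}$. Then $U^TA'U=A$. The map $E\mapsto U^TEU$ preserves the semidefinite order and does not increase the diameter of supports. Both inequalities follow. ∎

*Proof of Lemma 3.2.* We first check conservation of current. At $(i,j)\in W$ with $j<i$, the inflow is $F_{i-1}/(i-1)+(j-1)D_i$ and the outflow is $F_i/i+jD_i$. These are equal. At $(i,i)$ with $i\ge2$, the inflow is
$$(i-1)D_i=F_i/i+(F_{i-1}-F_i),$$
which is also the outflow. The case $i=n$ is included, since $F_n=0$. Current is conserved inside the rungs, and by reflection in $W'\setminus\{b\}$. The outflow at $a$ and the inflow at $b$ both equal $F_1=N$. Hence, for every $u$,
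$$\sum_ew_e\nabla_eh\,\nabla_eu=\sum_eI_e\nabla_eu=N\big(u(a)-u(b)\big).$$
As $h(a)-h(b)=2$, taking $u=h$ gives $\sum_ew_e(\nabla_eh)^2=2N$ and $H[h]=0$. The Cauchy–Schwarz inequality then gives
$$N^2\big(u(a)-u(b)\big)^2\le2N\sum_ew_e(\nabla_eu)^2,$$
that is, $H\succeq0$.

An edge of $W$ starting in column $i$ has $I_e\le(N+2)/i$ and $\nabla_eh\ge1/(6Ni)$. So $w_e\le6N(N+2)\le24N^2$, since $N\ge\log2$. The same holds in $W'$. On rung $j$,
$$w_e=\frac{2j-1}{2\eta_j}\log\frac j{j-1}\in[\tfrac34,3].$$
This proves parts 1 and 2.

For part 3, every edge of the upper half lies in $W$, in $W'$, or in the wedge $\{1-j\le i\le j\}$. In $W$ the increments of $h$ at $(i,j)$ are $O(1/i)$, and $W'$ is symmetric. In the wedge they are $O(1/j)$, by the formula on the rungs, which also holds for $j=1$. The lower half is a mirror image, and $h$ does not change along edges joining the two halves. ∎

*Proof of Lemma 4.3.* 1. For real $s,s'$ and complex $\alpha,\alpha'$,
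$$|s\alpha-s'\alpha'|^2-\frac{s^2+s'^2}2|\alpha-\alpha'|^2=\frac{s^2-s'^2}2\big(|\alpha|^2-|\alpha'|^2\big)+(s-s')^2\operatorname{Re}(\alpha\overline{\alpha'}).$$
Apply this to the values of $\chi_z$ and $f$ at $x,y\in X$, multiply by $w_{xy}$, and sum. The left side becomes $H[\chi_zf]-H_z[f]$, where $\chi_zf$ is extended by zero. On the right, use $|s-s'|\le C/r$ and $\big||\alpha|^2-|\alpha'|^2\big|\le(|\alpha|+|\alpha'|)|\alpha-\alpha'|$. Each vertex belongs to a bounded number of pairs with $w_{xy}\neq0$. The claim follows from the Cauchy–Schwarz inequality and $H[\chi_zf]\ge0$.

2. We may assume $\Lambda>0$. Put $f=\ell e^{\mathrm iv/\ell}$ with $\ell=\Lambda r^{1/3}$. For real $s$,
$$0\le s^2-\ell^2|e^{\mathrm is/\ell}-1|^2\le\frac{s^4}{12\ell^2}.$$
Hence $|H_z[v]-H_z[f]|\le C\Lambda^4\ell^{-2}\,\#X$ and $\mathcal D(f,f)\le C\Lambda^2\,\#X$. Also $\|f\|^2=\ell^2\,\#X$. Part 1 now gives
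$$H_z[v]\ge-C\Big(\frac{\Lambda^4}{\ell^2}+\frac{\ell\Lambda}r+\frac{\ell^2}{r^2}\Big)\#X\ge-C\Lambda^2r^{-2/3}\,\#X.\qquad∎$$

*Proof of Lemma 4.4.* We begin with a standard pointwise estimate [12]. Let $\mathcal M(x)$ be the largest mean, over balls centered at $x$, of the function equal to $|\nabla u|$ on $\mathcal N_{15C_0r}(z)$ and to zero elsewhere. The maximal operator of a doubling space is bounded on $\ell^2$, with norm depending only on the doubling constant [13, Chapter 2]. So $\sum_V\mathcal M^2\le CL_z[u]$.

Let $x,y\in X$ be at distance $D\ge1$, so that $D\le6r$. For $s\le2D$, admissibility shows that the means of $u$ over $\mathcal N_s(x)$ and $\mathcal N_{s/2}(x)$ differ by at most $Cs\mathcal M(x)$, and likewise at $y$. Since $\mathcal N_D(y)\subset\mathcal N_{2D}(x)\subset\mathcal N_{3D}(y)$, the means over the first two of these balls differ by at most $CD\mathcal M(x)$. Balls of radius less than one are single vertices. Telescoping gives, with $g=C\mathcal M$,
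$$|u(x)-u(y)|\le\operatorname{dist}(x,y)\big(g(x)+g(y)\big)\quad(x,y\in X),\qquad\sum_Xg^2\le CL_z[u].$$
Rescale $u$, and $g$ with it, so that $\sum_Xg^2=\#X$.

Put $\Omega_0=X$ and $\Omega_j=\{x\in X:g(x)>2^j\}$ for $j\ge1$. Then $\#\Omega_j\le4^{-j}\,\#X$. For $j\ge1$ the function $u$ is $2^{j+1}$-Lipschitz on the nonempty set $X\setminus\Omega_j$. Let $u_j$ extend this restriction to $X$ with the same constant [16], and let $u_0=0$. Set $f_j=u_{j+1}-u_j$. Then $u=\sum_jf_j$, each $f_j$ vanishes outside $\Omega_j$, and part 1 holds.

Put $a_j=4^j\,\#\Omega_j$. Then $\sum_ja_j\le\#X+\frac43\sum_Xg^2\le3\,\#X$. For $i\le j$, only pairs meeting $\Omega_j$ contribute to $\mathcal D(f_i,f_j)$. So $\mathcal D(f_i,f_j)\le C2^{i+j}\,\#\Omega_j$, which is part 3.

For part 2, let $j\ge1$, $x\in\Omega_j$ and $s=\operatorname{dist}(x,X\setminus\Omega_j)\le6r$. Put $k=\lfloor(s-1)/2\rfloor$. Walk $k$ steps from $x$ along a shortest path to $z$, stopping if $z$ is reached, and call the endpoint $x'$. Then
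$$\mathcal N_{s/4}(x')\subset\mathcal N_k(x')\subset X\cap\mathcal N_{2k}(x)\subset\Omega_j,\qquad X\subset\mathcal N_{6r}(x').$$
Doubling gives $\#X\le C_0(24r/s)^\nu\,\#\Omega_j$, and hence $s\le48r4^{-j/\nu}$. Finally $|f_j(x)|\le6\cdot2^js$. Summing the squares over $\Omega_j$ proves part 2. ∎
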